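# Cubic regularization of Newton method is near-optimal without momentum on quasi-self-concordant functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the cubic Newton method can become on convex problems if only its regularization parameters may be changed. For quasi-self-concordant functions, the choice of these parameters alone gives the optimal complexity, up to logarithmic factors. If the Hessian is stable on balls of radius $r$ and a solution lies within distance $D$, a deterministic line search needs $\tilde O((D/r)^{2/3})$ oracle calls. The previous bound for such iterations was $\tilde O(D/r)$. We prove a matching lower bound for all deterministic methods. The upper bound follows from a more general theorem, which also improves the complexity for functions with Lipschitz third derivative from $O(\epsilon^{-1/3})$ to $\tilde O(\epsilon^{-1/4})$.

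**Key words.** Convex optimization – Newton method – Cubic regularization – Line search – Quasi-self-concordance – Global complexity bounds

## 1. Introduction

**Motivation.** Nesterov and Polyak [16] established global complexity bounds for the iteration

$$x_{k+1}=T_{M_k}(x_k),\tag{1.1}$$

where $T_M(x)$ minimizes over $y$ the model

$$\langle f'(x),y-x\rangle+\tfrac12\langle f''(x)(y-x),y-x\rangle+\tfrac M6\|y-x\|^3 .$$

Their global analysis keeps $M_k$ away from zero. They drop this restriction near a non-degenerate minimum, and they suggest a line search that permits long steps. It is natural to ask what long steps can achieve globally. In particular, can (1.1) be an *optimal* method, given a suitable rule for $M_k$?

For convex problems, later progress has come from the following ideas.

- *Adaptive regularization.* Iterations equivalent to (1.1) converge as $O(k^{-3})$ if the third derivative is Lipschitz continuous [9]. On quasi-self-concordant functions [4], such as the logistic loss, they need $\tilde O(D/r)$ steps [7, 12]. Here $D$ is the size of the initial level set, and $r$ is the distance over which the Hessian changes by at most a constant factor.
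- *Momentum.* Faster schemes take the Newton step from an extrapolated point [14, 13, 5, 8]. For quasi-self-concordant functions, this gives $\tilde O((D/r)^{2/3})$ [6, 7]. However, plain Newton steps outperformed the accelerated schemes on logistic regression in [5], whose authors asked whether second-order methods benefit from momentum at all.
- *Acceleration by other means.* Width reduction speeds up problems with separable structure by modifying weights [1]. For the gradient method, the step sizes alone yield a partial acceleration [2].

We show that (1.1) itself attains $\tilde O((D/r)^{2/3})$, counting all trial points of the line search. We also show that no deterministic method does essentially better on this class.

The mechanism can be described informally. Along the gradient flow of a convex function, the squared speed decreases. Divide a time interval into $K$ equal parts. On a typical part the flow loses at most a fraction $1/K$ of its squared speed. It travels a distance of order $D/K$, but deviates from a straight line only by $D/K^{3/2}$. A convex function that is almost affine on a long segment is, near this segment, almost invariant under shifts along it, up to a linear term. So only the *deviation* has to be smaller than $r$, and this gives $K=(D/r)^{2/3}$. The invariance controls the Hessian only on average. The purpose of the line search is to stop at a point where the Hessian is typical.

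Controlling the steps of a convex flow by dissipated energy is known in numerical analysis [17]. Summability of second differences is used in [10] to bound the cost of extrapolated warm starts in an accelerated method.

**Contents.** In Section 2 we treat the Newton step as an inexact proximal step. Section 3 contains the scheme and its complexity bound. In Section 4 we apply the bound to specific classes and prove the lower bound. The line search is justified in Section 5. Section 6 is a short discussion.

**Notation.** The norm $\|\cdot\|$ in $R^n$ is Euclidean. For a symmetric matrix $H$, we write $H[v]^2=\langle Hv,v\rangle$. The relation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$, and $\tilde O$ hides logarithmic factors. An oracle call returns the gradient and the Hessian at one point.

## 2. Newton step as an inexact proximal step

Let $f:R^n\to R$ be convex and twice continuously differentiable, with a minimizer $x^*$ and minimal value $f^*$.

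**Assumption 1.** *There are $r>0$ and $\mu\ge0$ such that*

$$f''(y)+\mu I\preceq e^{\|y-x\|/r}\,\bigl(f''(x)+\mu I\bigr)\qquad\forall x,y\in R^n.\tag{2.1}$$

For $\mu=0$ this is the integrated form of quasi-self-concordance with constant $1/r$. Note that (2.1) remains true when $\mu$ is increased.

For $u>0$ define

$$N_u(x)=x-\bigl(f''(x)+u^{-1}I\bigr)^{-1}f'(x).$$

If $f'(x)\ne0$, the optimality condition for the cubic model gives

$$N_u(x)=T_M(x),\qquad M=\frac{2}{u\|N_u(x)-x\|}.$$

If $f'(x)=0$, both mappings fix $x$. Thus it suffices to choose the parameters $u$, which we regard as time steps.

Let $\varphi_{x,u}(y)=f(y)+\frac1{2u}\|y-x\|^2$. Denote its minimal value by $f_u(x)$ and its minimizer by $p$, and let $s=f'(p)=(x-p)/u$. Put

$$\Delta(x,u)=f(x)-f_u(x),\qquad B(x,u)=f(x)-f(p)-\langle s,x-p\rangle .$$

The value $B$ measures how far $f$ is from being affine on $[x,p]$. Clearly,

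$$0\le B(x,u)\le B(x,u)+\tfrac u2\|s\|^2=\Delta(x,u)\le f(x)-f^*.\tag{2.2}$$

**Lemma 1.** *The ratio $\Delta(x,u)/u$ is non-increasing in $u$, and*

$$\tfrac12\Delta(x,2u)\le\Delta(x,u)-\tfrac12B(x,u).\tag{2.3}$$

*Proof.* Bounding $f$ from below by its tangent plane at $p$, we get $\Delta(x,\tau)\le B(x,u)+\frac\tau2\|s\|^2$ for all $\tau>0$. Both statements now follow from (2.2). □

Define the error of a step as

$$\delta(x,u)=\varphi_{x,u}(N_u(x))-f_u(x).$$

A *run* is a sequence $x_{j+1}=N_{u_j}(x_j)$, $0\le j<N$. Its *duration* is $\sum u_j$ and its *error* is $\sum\delta(x_j,u_j)$. The last two estimates below are inexact versions of standard proximal bounds [11].

**Lemma 2.** *For a run of duration $t$ and error $W$, and any $\tau>0$, we have*

$$\Delta(x_N,\tau)\le\frac{\tau}{\tau+t}\,\Delta(x_0,\tau+t)+W,\tag{2.4}$$

$$\|x_N-x^*\|\le\|x_0-x^*\|+\sqrt{2tW},\tag{2.5}$$

$$f(x_N)-f^*\le\frac1t\Bigl(\tfrac1{\sqrt2}\|x_0-x^*\|+2\sqrt{tW}\Bigr)^2.\tag{2.6}$$

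*Proof.* Consider one step $x^+=N_u(x)$ with error $\delta$. Since $\frac{\|a+b\|^2}{\tau+u}\le\frac{\|a\|^2}\tau+\frac{\|b\|^2}u$, we have

$$f_{\tau+u}(x)\le f_\tau(x^+)+\tfrac1{2u}\|x^+-x\|^2=f_u(x)+\delta-\Delta(x^+,\tau).$$

Hence, by Lemma 1,

$$\Delta(x^+,\tau)\le\Delta(x,\tau+u)-\Delta(x,u)+\delta\le\tfrac\tau{\tau+u}\Delta(x,\tau+u)+\delta .$$

Iterating this inequality gives (2.4).

By strong convexity, $\|x^+-p\|^2\le2u\delta$. Also $\|p-x^*\|\le\|x-x^*\|$. Summation and the Cauchy–Schwarz inequality give (2.5).

Finally, $f(x^+)\le f_u(x)+\delta$, while

$$f_u(x)\le f(x),\qquad f_u(x)\le f^*+\tfrac1{2u}\bigl(\|x-x^*\|^2-\|p-x^*\|^2\bigr).$$

Let $t_j=\sum_{i<j}u_i$ and $U_j=t_j(f(x_j)-f^*)+\frac12\|x_j-x^*\|^2$. Combining the two bounds with weights $t_j$ and $u_j$, we get

$$\sqrt{U_{j+1}}\le\sqrt{U_j+t\delta_j}+\sqrt{u_j\delta_j}.$$

By induction, $\sqrt{U_N}\le\sqrt{U_0+tW}+\sum_j\sqrt{u_j\delta_j}$, and (2.6) follows. □

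The error can be estimated without knowing $p$. For $z=N_u(x)$, put

$$\sigma(x,u)=\bigl\langle(f''(z)+u^{-1}I)^{-1}e,\,e\bigr\rangle,\qquad e=\varphi'_{x,u}(z)=f'(z)-f'(x)-f''(x)(z-x).$$

**Lemma 3.** *If $\mu u\le1$ and $64u\,\sigma(x,u)\le r^2$, then $\delta(x,u)\le\sigma(x,u)$.*

*Proof.* Let $|w|^2=\varphi''_{x,u}(z)[w]^2$. If $|w|\le4\sqrt\sigma$, then $\|w\|\le r/2$, and (2.1) gives

$$\varphi_{x,u}(z+w)-\varphi_{x,u}(z)\ge-\sqrt\sigma\,|w|+\tfrac14|w|^2\ge-\sigma .$$

The middle expression vanishes for $|w|=4\sqrt\sigma$. By convexity, the lower bound $-\sigma$ therefore holds for all $w$. □

## 3. General complexity bound

Assume that we know $r$, $\mu$, and bounds $D\ge\|x_0-x^*\|$ and $\Gamma\ge f(x_0)-f^*$. One can take $\Gamma=D\|f'(x_0)\|$. For an accuracy $\epsilon\in(0,\Gamma)$, define

$$q=\Bigl\lceil\log_2\frac\Gamma\epsilon\Bigr\rceil,\qquad K=\bigl\lceil(D/r)^{2/3}\bigr\rceil+q^2,$$

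$$Z=C_0\Bigl(K+\frac{\mu D^2}\epsilon\Bigr),\qquad\ell=\ln Z,\qquad\eta=\frac1{C_0\ell^3},$$

where $C_0\ge10^4$ is a sufficiently large absolute constant.

The basic operation selects a time step in $[h,2h]$. It uses only the Hessian at $x$ and $O(\ell)$ gradients.

> **Search$(x,h)$**
>
> Let $\xi(u)=\langle f'(N_u(x)),\,N_h(x)-x\rangle$.
>
> Starting from $[h,2h]$, bisect the interval $\lceil4\log_2Z\rceil$ times. Each time keep a half on which the increment of $\xi$ is smallest.
>
> Return the left end of the last interval.

The steps are grouped into blocks. The parameter $E$ of a block is a guess for $B(x,T)$. We use the convention $\eta/0=\infty$.

> **Block$(x,T,E)$**
>
> Set $\bar h=\min\{\eta^3r^2/E,\ \eta/\mu\}$, $x_0=x$, $t_1=u_0=TZ^{-7}$ and $x_1=N_{u_0}(x_0)$.
>
> For $j=1,2,\dots$, while $t_j<T/8$:
> 1. Set $h_j=\min\{\eta t_j,\bar h\}$ and $u_j=\text{Search}(x_j,h_j)$.
> 2. Set $x_{j+1}=N_{u_j}(x_j)$ and $t_{j+1}=t_j+u_j$.
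>
> The block is *successful* if $\sum_j\sigma(x_j,u_j)\le10^{-6}E$.

The duration of a block lies in $[T/8,T/4]$. Its number of steps is

$$O\Bigl(\frac\ell\eta+\frac T{\bar h}\Bigr)=O\Bigl(\ell^4+\ell^9\frac{TE}{r^2}+\ell^3\mu T\Bigr).\tag{3.1}$$

We will use only blocks that satisfy

$$TE\le Zr^2,\qquad\mu T\le Z,\qquad\Delta(x,T)\le ZE.\tag{3.2}$$

Since $\eta\ge Z^{-2}$, these conditions give $u_0\le\bar h$. Thus all $u_j\le2\bar h$, and by Lemma 3 *the error of a successful block is at most $10^{-6}E$*.

The following statement is the main step of the analysis. We prove it in Section 5.

**Proposition 1.** *If (3.2) holds and $B(x,T)\le E$, then Block$(x,T,E)$ is successful.*

> **Cubic Newton method with long steps** (3.3)
>
> **Initialization:** Set $x=x_0$ and $G=K\Gamma$.
>
> **Phase** (repeated while $G>\epsilon$):
> 1. Set $T=64D^2/(KG)$.
> 2. Perform $K$ stages. In each stage, try Block$(x,T,E)$ with $E=2^iG/K^2$, $i=0,1,\dots$, until it is successful. Then replace $x$ by the last point of this block.
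> 3. Set $G:=G/2$.

Unsuccessful blocks are discarded. The successful ones form a single trajectory of process (1.1).

**Theorem 1.** *Under Assumption 1, method (3.3) returns a point $x$ with $f(x)-f^*\le\epsilon$. The number of oracle calls, including all searches and discarded blocks, is*

$$O\Bigl(\Bigl[\Bigl(\frac Dr\Bigr)^{2/3}q+q^3+\frac{\mu D^2}{\epsilon}\Bigr]\ell^{11}\Bigr).\tag{3.4}$$

*Proof.* There are at most $q+\lceil\log_2K\rceil\le4\sqrt K$ phases. We show by induction that after $\nu$ phases, with the current $G$ and $T=64D^2/(KG)$,

$$f(x)-f^*\le G,\qquad\Delta(x,T)\le\frac{34G}K,\qquad\|x-x^*\|\le\Bigl(1+\frac{\nu}{5\sqrt K}\Bigr)D.\tag{3.5}$$

For $\nu=0$ this follows from (2.2).

Consider a phase whose starting point satisfies (3.5). Let $z_i$ be the point obtained after $i$ stages, and put $\Delta_i=\Delta(z_i,T)$ and $B_i=B(z_i,T)$. Let $E_i$ and $W_i$ be the parameter and the error of the successful block starting at $z_i$.

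Suppose that $k\le K$ stages are completed, that all their blocks satisfied (3.2), and that

$$E_i\le G/K^2+2B_i,\qquad i<k.\tag{3.6}$$

Put $V=\sum_{i<k}E_i$ and $W=\sum_{i<k}W_i\le10^{-6}V$. By (2.4) and Lemma 1, $\Delta_i\le\Delta_0+W$ for $i\le k$.

Eight consecutive stages have duration at least $T$. Hence (2.4) and Lemma 1 give, for $i+8\le k$,

$$\tfrac12B_i\le\Delta_i-\Delta_{i+8}+W_i+\dots+W_{i+7}.$$

For the remaining $i<k$, use $B_i\le\Delta_i$. Summing up, we obtain $\sum_{i<k}B_i\le16\Delta_0+32W$. Therefore $V\le G/K+32\Delta_0+64W$, which yields

$$V\le\frac{1100\,G}K,\qquad W\le\frac{0.0011\,G}K,\qquad B_k\le\Delta_k\le\frac{35G}K.\tag{3.7}$$

Let $k<K$. All guesses of the next stage, up to the first one with $E\ge B_k$, lie in $[G/K^2,70G/K]$. They satisfy (3.2), since

$$TE/r^2\le4480K,\qquad\mu T\le64\mu D^2/\epsilon,\qquad\Delta_k\le35KE.$$

By Proposition 1, this stage terminates and satisfies (3.6). Thus (3.7) holds for the whole phase.

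The duration $t$ of the phase lies between $KT/8=8D^2/G$ and $16D^2/G$. Hence $tW\le0.0176D^2/K$. By (2.5), the distance to $x^*$ grows by at most $D/(5\sqrt K)$. Since $\|z_0-x^*\|\le2D$, inequalities (2.6) and (2.4) give

$$f(z_K)-f^*\le\frac G8(\sqrt2+0.27)^2\le\frac G2,\qquad\Delta(z_K,2T)\le\frac{2T}tG+W\le\frac{17G}K.$$

This proves (3.5), and so the output has accuracy $\epsilon$.

It remains to count the calls. Each stage tries $O(\ell)$ blocks. The sum of all guesses in a phase is at most $2V$, and $TV/r^2\lesssim K$. By (3.1), a phase makes $O(\ell^9K+\ell^4\mu D^2/G)$ steps, each costing $O(\ell)$ calls. There are $O(q\ell)$ phases, and $\sum1/G\le2/\epsilon$. This gives (3.4). □

## 4. Efficiency on specific problem classes

### 4.1. Quasi-self-concordant functions

For $\mu=0$, Theorem 1 gives the complexity $\tilde O(1+(D/r)^{2/3})$.

*Example 1. Logistic regression.* Let $f(x)=\sum_i\ln(1+e^{\langle a_i,x\rangle})$ with $\|a_i\|\le1$. The second derivative of $\ln(1+e^t)$ has a 1-Lipschitz logarithm. Hence (2.1) holds with $r=1$ and $\mu=0$, and the complexity is $\tilde O(1+D^{2/3})$. □

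*Example 2. Soft maximum.* Let $f(x)=\tau\ln\sum_ie^{(\langle a_i,x\rangle-b_i)/\tau}$ with $\|a_i\|\le1$. Then $\tau f''(x)[v]^2$ is the variance of $\langle a_i,v\rangle$ under the Gibbs weights. Between $x$ and $y$, these weights change by a factor of at most $e^{2\|y-x\|/\tau}$. Hence (2.1) holds with $r=\tau/2$ and $\mu=0$. □

In [6], the exponent $2/3$ is proved optimal for ball oracles on general convex functions. We need a lower bound inside the present class. It follows from the usual chain construction (compare [3, 10]) with a suitable link function.

**Theorem 2.** *Let $m=\lfloor(D/r)^{2/3}\rfloor\ge2$, $n\ge2m$ and $\Gamma>0$. Consider a deterministic method that makes $k$ calls of an oracle returning $f$, $f'$ and $f''$, where*

$$k+1\le\frac{m}{2+4\ln(2m)}.$$

*Then there is a function satisfying Assumption 1 with $\mu=0$, $\|x_0-x^*\|\le D$ and $f(x_0)-f^*\le\Gamma$, for which the output has residual at least $\Gamma/3$.*

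*Proof.* Let $a=2\ln(2m)$. Define a convex function $\psi$, vanishing on $(-\infty,1]$, by

$$1+\psi''(t)=\max\{1,\ e^{a-|t-a-1|}\}.$$

Its limiting slope is $b=2(e^a-1-a)\ge4m^2$. We have $\psi(t)\ge b(t-a-1)$ for all $t$, and $\psi(m)\le bm$. By shifting and scaling, assume that $x_0=0$, $r=1/\sqrt2$ and $\Gamma=bm$.

For orthonormal vectors $v_1,\dots,v_m$, put $z_0=m$, $z_i=\langle v_i,x\rangle$, and

$$f(x)=\sum_{i=1}^m\psi(z_{i-1}-z_i)+2\|x\|^2.$$

With $v_0=0$ and $c_i=v_{i-1}-v_i$, we have

$$f''(x)=\Bigl(4I-\sum_ic_ic_i^T\Bigr)+\sum_i\bigl(1+\psi''(z_{i-1}-z_i)\bigr)c_ic_i^T .$$

The first matrix is positive semidefinite, $\ln(1+\psi'')$ is 1-Lipschitz, and $\|c_i\|\le\sqrt2$. Therefore (2.1) holds with $\mu=0$.

At the point $\sum_i(m-i)v_i$ all terms with $\psi$ vanish. Hence

$$2\|x^*\|^2\le f^*\le\tfrac23m^3\le\Gamma/6 .$$

In particular, $\|x^*\|\le D$. Also $f(0)=\psi(m)\le\Gamma$.

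Let $y_1,\dots,y_k$ be the queries and $y_{k+1}$ the output. Once $y_j$ is known, choose $v_j$ orthogonal to $y_1,\dots,y_j$ and $v_1,\dots,v_{j-1}$. At the end, choose the remaining $v_i$ orthogonal to all the $y_j$. Near $y_j$, the terms with $i>j$ vanish. So the answer at $y_j$ depends only on $v_1,\dots,v_j$, and the construction is consistent.

At the output we have $z_{k+1}=0$. Therefore

$$f(y_{k+1})\ge b\bigl(m-(k+1)(a+1)\bigr)\ge\Gamma/2 .\qquad\square$$

Thus, on this class, process (1.1) is optimal among deterministic methods up to logarithmic factors.

### 4.2. Functions with Lipschitz derivatives

For these classes, Assumption 1 holds with every $r>0$, and we can balance the terms in (3.4).

**Theorem 3.** *Let $f$ be convex.*

1. *If $f'''$ is $L_3$-Lipschitz, then (3.3), with suitable $r$ and $\mu$, needs $\tilde O(1+(L_3D^4/\epsilon)^{1/4})$ calls.*
2. *If $f''$ is $L_2$-Lipschitz, it needs $\tilde O(1+(L_2D^3/\epsilon)^{2/5})$ calls.*

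*Proof.* In the first case we use an argument from [15]. For $\|w\|=1$,

$$0\preceq f''(x-rw)\preceq f''(x)-rf'''(x)[w]+\tfrac12L_3r^2I .$$

Thus $f'''(x)[w]\preceq\frac1r(f''(x)+\mu I)$ with $\mu=\frac12L_3r^2$. Integration along segments gives (2.1). Take $r=D(L_3D^4/\epsilon)^{-3/8}$.

In the second case, (2.1) holds with $\mu=L_2r$. Take $r=D(L_2D^3/\epsilon)^{-3/5}$. □

## 5. Justification of the line search

In this section we prove Proposition 1. The constants in $\lesssim$, and those denoted by $C$, do not depend on $C_0$. Hence every expression $C\eta$ below can be assumed small.

Replacing $f(x)$ by $f(\sqrt{TE}\,x)/E$, we may assume that $T=E=1$. Let $x_0,\dots,x_N$ be the points of the block. Denote by $\delta_j$ and $\sigma_j$ the values of $\delta$ and $\sigma$ at step $j$. Put $t_0=0$ and $h_0=u_0$.

Let $p$ minimize $\varphi_{x_0,1}$, and let $s=f'(p)=x_0-p$. Define

$$F(z)=f(z)-f(p)-\langle s,z-p\rangle,\qquad y_j=x_j-(x_0-t_js).$$

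Thus $y_j$ is the deviation from uniform motion along $[x_0,p]$. Our assumptions give

$$F\ge0,\qquad F(p)=0,\qquad F(x_0)\le1,\qquad\|s\|\le Z,\qquad1/r\le Z.$$

At step $j$ we use the matrix $A_j=f''(x_j)+h_j^{-1}I$, the norm $\|w\|_j^2=A_j[w]^2$, and its dual norm $\|\cdot\|_{j*}$. Note that $\|w\|^2\le h_j\|w\|_j^2$.

For $h\le\bar h$ we have $h/\eta\le\eta^2r^2$ and $1/h\ge\mu$. Therefore (2.1) gives, for every $z$,

$$\|w\|^2\lesssim h/\eta\quad\Longrightarrow\quad\pm\bigl(f''(z+w)-f''(z)\bigr)\preceq C\eta\,\bigl(f''(z)+h^{-1}I\bigr).\tag{5.1}$$

### 5.1. Deviation from the segment

**Lemma 4.** *Let $0\le j<N$ and $\sum_{i<j}\delta_i\le1$. Then*

$$F(x_j)\le2,\qquad\|y_j\|^2\le6t_j,\qquad\sum_{i\le j}\|F'(x_i)\|_{i*}^2\le16 .$$

*Proof.* Up to an additive constant,

$$\varphi_{x_i,u_i}(x_i-u_is+w)=F(x_i-u_is+w)+\tfrac1{2u_i}\|w\|^2 .$$

The actual step corresponds to $w=y_{i+1}-y_i$. We compare it with $w=(1-\theta)v-\theta y_i$, where $\theta=u_i/(1-t_i)$ and $v$ is arbitrary. For this choice,

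$$x_i-u_is+w=(1-\theta)(x_i+v)+\theta p .$$

Define $g_i=F(x_i)-\min_v\,[F(x_i+v)+\|v\|^2/h_i]\ge0$. By convexity and $u_i\ge h_i$,

$$F(x_{i+1})+\frac{\|y_{i+1}-y_i\|^2}{2u_i}\le F(x_i)-g_i+\frac{u_i\|y_i\|^2}{(1-t_i)^2}+\delta_i .$$

Put $S=\sum_{i<j}\|y_{i+1}-y_i\|^2/u_i$. For $i\le j$ we have $\|y_i\|^2\le t_iS$ and $t_i\le\frac14$. Summation gives

$$F(x_j)+\tfrac12S+\sum_{i<j}g_i\le2+\tfrac19S .$$

This proves the first two claims. Since $g_j\le F(x_j)$, it also gives $\sum_{i\le j}g_i\le2$.

Let $a=\|F'(x_i)\|_{i*}$. Take $v$ in the direction $-A_i^{-1}F'(x_i)$ with $\|v\|_i=\tau\le1$. By (5.1), $g_i\ge\tau a-2\tau^2$. The choice $\tau=1$ shows that $a\le4$. Then $\tau=a/4$ gives $g_i\ge a^2/8$. □

### 5.2. Approximate invariance along the segment

Fix $j$ with $1\le j<N$ and $\sum_{i<j}\delta_i\le1$. We drop the index $j$, and write $H=f''(x)$, $\|\cdot\|_A=\|\cdot\|_j$ and $\|\cdot\|_*=\|\cdot\|_{j*}$. Define

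$$\beta=\frac ht+\|F'(x)\|_*^2\lesssim1,\qquad Q(w)=F(x)+\langle F'(x),w\rangle+\tfrac12H[w]^2 .$$

In the next lemma, the shift $us$ may be much longer than $r$.

**Lemma 5.** *Let $z=x-us+w$, where $|u|\le4h$ and $\|w\|_A^2\lesssim1/\eta$. Then*

$$|F(z)-Q(w)|\lesssim\beta+\eta\|w\|_A^2,\tag{5.2}$$

$$\pm(f''(z)-H)\preceq C\eta A,\tag{5.3}$$

$$\|f'(z)-f'(x)-Hw\|_*^2\lesssim\eta\beta+\eta^2\|w\|_A^2.\tag{5.4}$$

*Proof.* We first estimate $y$. The point $x-y$ lies in $[x_0,p]$, so $0\le F\le2$ on $[x-y,x]$. Let $\kappa=\min\{1,r/\|y\|\}$. On $[x-\kappa y,x]$ we have $f''\succeq e^{-1}H-\mu I$. Therefore

$$4\ge F(x)+F(x-\kappa y)-2F(x-\tfrac\kappa2y)\ge\tfrac{\kappa^2}4\bigl(e^{-1}H[y]^2-\mu\|y\|^2\bigr).$$

By Lemma 4 and the definition of $h$, this gives $H[y]^2\lesssim1+t/r^2+\mu t\lesssim\eta t/h$. Consequently, for $0\le\theta\le4h/t$,

$$H[\theta y]^2\lesssim\eta\beta,\qquad\|\theta y\|_A^2\lesssim\beta,\qquad\theta\lesssim\min\{\eta,\beta\}.\tag{5.5}$$

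If $u\ge0$, put $\theta=u/(1-t)$ and $\bar x=p$. If $u<0$, put $\theta=|u|/t$ and $\bar x=x_0$. In both cases $\theta\le4h/t$, $F(\bar x)\le1$, and

$$z=(1-\theta)(x+v)+\theta\bar x,\qquad v=\frac{w+\theta y}{1-\theta}.$$

By convexity and (5.1),

$$F(z)\le F(x)+\langle F'(x),w+\theta y\rangle+\frac{H[w+\theta y]^2}{2(1-\theta)}+C\eta\|v\|_A^2+\theta .$$

In view of (5.5), the mixed term satisfies

$$|\langle H\theta y,w\rangle|\lesssim\sqrt{\eta\beta}\,\|w\|_A\le\beta+\eta\|w\|_A^2 .$$

The other terms containing $y$ are $O(\beta)$. This proves the upper bound in (5.2) for both signs of $u$. The lower bound follows from it, from (5.1), and from

$$F(x-us+w)\ge2F(x+w)-F(x+us+w).$$

Now let $z_0=x-us$, and take any $v$ with $\|v\|_A^2=\beta/\eta$. Apply (5.2) at $z_0$ and $z_0\pm v$, and expand $F$ at $z_0$ using (5.1). The even and odd parts give

$$\bigl|(f''(z_0)-H)[v]^2\bigr|+\bigl|\langle f'(z_0)-f'(x),v\rangle\bigr|\lesssim\beta+\eta f''(z_0)[v]^2 .$$

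Since $H[v]^2\le\beta/\eta$ and $\eta$ is small, we get $f''(z_0)[v]^2\lesssim\beta/\eta$. So the right-hand side is $O(\beta)$. This proves (5.3) and (5.4) for $w=0$. For general $w$, (5.3) follows from (5.1), and (5.4) follows by integrating (5.3). □

### 5.3. Choice of the next point

The Newton step uses the Hessian at a single point, and (5.3) does not control its action on the long vector $hs$ accurately enough. Put

$$\alpha_j=\|h_jf''(x_j)s\|_{j*}^2,$$

where $h_N$ is defined by the same rule as the other $h_j$. The bisection keeps these values small.

**Lemma 6.** *In the setting of Section 5.2, let $\alpha_j\le1$. Then*

$$\sigma_j\lesssim\eta\beta_j+\alpha_j,\qquad\alpha_{j+1}\lesssim\eta\ell^2(\beta_j+\alpha_j).$$

*Proof.* Let $b=\beta+\alpha\lesssim1$. For $u\in[h,2h]$, write

$$\gamma(u)=N_u(x)=x-us+w(u),\qquad w(u)=u(I+uH)^{-1}\bigl(uHs-F'(x)\bigr).$$

The matrix $u(I+uH)^{-1}$ has derivative $(I+uH)^{-2}$. Both commute with $A$, and they are bounded by $2A^{-1}$ and $h^{-1}A^{-1}$, respectively. Hence

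$$\|w(u)\|_A^2+\|hw'(u)\|_A^2\lesssim b.\tag{5.6}$$

Thus Lemma 5 applies on the curve $\gamma$ and on its chords. In particular, the function

$$R(u)=f'(\gamma(u))-f'(x)-Hw(u)$$

satisfies $\|R(u)\|_*^2\lesssim\eta b$.

By (5.3), both $A_{j+1}$ and the matrix in the definition of $\sigma_j$ are at least $A/4$. The residual $e$ of the step equals $R(u_j)+u_jHs$. This proves the first inequality.

For the second inequality, we begin with the increment of $\xi$. Put $d=\gamma(h)-x=-hs+w(h)$. By (5.2), the values of $F$ at $\gamma(u)$ and $\gamma(u)\pm hs$ differ by $O(b)$. By convexity, $h|\langle F'(\gamma(u)),s\rangle|\lesssim b$. By (5.4), $\|F'(\gamma(u))\|_*^2\lesssim b$. Therefore

$$\xi(2h)-\xi(h)=\langle F'(\gamma(2h))-F'(\gamma(h)),d\rangle\lesssim b .$$

Let $[a_1,a_2]$ be the interval kept after $i$ bisections, let $a_0$ be its midpoint, and put $\rho=2^{-i}$. The search rule ensures that $\xi(a_2)-\xi(a_1)\lesssim\rho b$. By (5.6), the corresponding chord has the form

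$$c=\gamma(a_2)-\gamma(a_1)=\rho(d+v),\qquad\|v\|_A^2\lesssim b .$$

Let $\bar H$ be the mean of $f''$ over this chord. Then $0\preceq\bar H\preceq2A$ and

$$\xi(a_2)-\xi(a_1)=\rho\langle\bar H(d+v),d\rangle\ge\tfrac\rho2\bigl(\bar H[d+v]^2-\bar H[v]^2\bigr).$$

It follows that

$$\bar H[c]^2\lesssim\rho^2b.\tag{5.7}$$

We now turn this scalar bound into a bound on gradients. Let $z$ be the midpoint of the chord, and define

$$\Phi(\zeta)=f(\gamma(a_1)+\zeta)+f(\gamma(a_2)+\zeta)-2f(z+\zeta).$$

By convexity, $\Phi\ge0$ and $\Phi(0)\le\frac12\bar H[c]^2$. By (5.3), $\Phi''(\zeta)\preceq C\eta A$ for $\|\zeta\|_A^2\le b/\eta$. Taking all $\zeta$ with $\|\zeta\|_A^2=\rho^2b/\eta$ and using (5.7), we obtain

$$\|\Phi'(0)\|_*\lesssim\rho\sqrt{\eta b}.$$

Further,

$$R(a_1)+R(a_2)-2R(a_0)=\Phi'(0)+2\bigl[f'(z)-f'(\gamma(a_0))-H(z-\gamma(a_0))\bigr].$$

Here $z-\gamma(a_0)=\frac12(w(a_1)+w(a_2))-w(a_0)$ has $A$-norm $O(\rho\sqrt b)$. By (5.3), the whole right-hand side has dual norm $O(\rho\sqrt{\eta b})$.

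Consider the slopes $P_i=(R(a_2)-R(a_1))/\rho$. Whichever half is kept,

$$P_{i+1}-P_i=\pm\rho^{-1}\bigl(R(a_1)+R(a_2)-2R(a_0)\bigr).$$

Also $\|P_0\|_*\lesssim\sqrt{\eta b}$. Therefore $\|P_i\|_*\lesssim\ell\sqrt{\eta b}$ on the last interval. Since

$$P_i=-h\bar Hs+(\bar H-H)(v+w(h)),$$

we conclude that $\|h\bar Hs\|_*\lesssim\ell\sqrt{\eta b}$ for the last chord.

It remains to replace $\bar H$ by $f''(x_{j+1})$. The last chord starts at $x_{j+1}$ and satisfies $\|c\|/r\lesssim\rho Z^2\le Z^{-2}$. By (2.1),

$$\pm\bigl(\bar H-f''(x_{j+1})\bigr)\preceq CZ^{-2}A .$$

Moreover, $hs=A^{-1}(hHs+s)$, so

$$\|hs\|_A\le\sqrt\alpha+\sqrt h\,Z.\tag{5.8}$$

As $h\le\beta\le b$, the replacement changes $h\bar Hs$ by $O(Z^{-1}\sqrt b)$ in the dual norm. Since $Z^{-1}\le\sqrt\eta$, we get $\|hf''(x_{j+1})s\|_*^2\lesssim\eta\ell^2b$. The claim follows from $h_{j+1}\le2h$ and $A_{j+1}\succeq A/4$. □

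*Proof of Proposition 1.* Consider the first step. By Lemma 4 with $j=0$,

$$\|x_1-x_0\|_0=\|f'(x_0)\|_{0*}\le4+\sqrt{u_0}\,Z\le5 .$$

Hence (5.1) gives $\sigma_0\lesssim\eta^2$, and $\delta_0\le\sigma_0$ by Lemma 3.

For $j=1$ we have $hZ^2\le1$, so (5.1) applies to the shift $hs$. Together with (5.8), it gives

$$\|f'(x-hs)-f'(x)+hHs\|_*\lesssim\eta(\sqrt{\alpha_1}+1).$$

By (5.4), $\|f'(x-hs)-f'(x)\|_*\lesssim\sqrt\eta$. Therefore $\alpha_1\lesssim\eta$.

Define

$$Y_j=\sum_{i<j}\sigma_i+\sum_{i=1}^j\alpha_i .$$

We have shown that $Y_1\lesssim\eta$. Suppose that $Y_j\le1$ for some $j<N$. Then $\sum_{i<j}\delta_i\le1$ by Lemma 3, so Lemmas 4–6 apply to the indices $1,\dots,j$. Since $h_i/t_i\le2\ln(t_{i+1}/t_i)$ and $t_1=Z^{-7}$,

$$\sum_{i=1}^j\beta_i\le14\ell+16 .$$

Summing the inequalities of Lemma 6 and using $\sum_{i=1}^j\alpha_i\le1$, we get

$$\sum_{i=1}^{j+1}\alpha_i\lesssim\eta\ell^3,\qquad\sum_{i\le j}\sigma_i\lesssim\eta\ell+\sum_{i=1}^j\alpha_i .$$

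Thus $Y_{j+1}\lesssim\eta\ell^3=1/C_0$, with a constant independent of $j$. For $C_0$ large enough, induction gives $Y_N\le10^{-6}$. Hence the block is successful. □

## 6. Discussion

The table compares the numbers of oracle calls, with logarithmic factors omitted. We write $Q_i=L_iD^{i+1}/\epsilon$. The earlier bounds for (1.1) use the size of the initial level set in place of $D$.

| Class | Published bound for (1.1) | Method (3.3) | Optimal over all deterministic methods |
|---|---|---|---|
| Quasi-self-concordant | $D/r$ [7, 12] | $(D/r)^{2/3}$ | $(D/r)^{2/3}$ ([6] and Theorem 2) |
| Lipschitz $f'''$ | $Q_3^{1/3}$ [9] | $Q_3^{1/4}$ | $Q_3^{1/5}$ [3, 10] |
| Lipschitz $f''$ | $Q_2^{1/2}$ [16] | $Q_2^{2/5}$ | $Q_2^{2/7}$ [3, 13] |

The two main terms of (3.4) have different origins. The term $(D/r)^{2/3}$ pays for the variation of the Hessian, and by Theorem 2 momentum cannot improve it. The term $\mu D^2/\epsilon$ pays for curvature below the level $\mu$, and it has the form of the usual bound for the gradient method. It accounts for the gap in the last two rows. We do not know the best exponents attainable by (1.1) on those two classes.

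Method (3.3) was designed for the proof. It needs $r$, $\mu$ and $D$, it is monotone only up to the errors $\delta_j$, and its constants and logarithmic factors are far too large for practical use. It remains open whether a simple one-step acceptance test can give the same complexity.
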